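# A Short Proof of the Universal Kernel Learning Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kontorovich and Nadler showed that a countable concept class whose members can be counted, sampled and evaluated efficiently can be learned in time polynomial in the sample size, with a distribution-free error bound governed by a margin. Their proof approximates a universal kernel, controls the effect of the approximation on a maximum-margin hyperplane, and appeals to a fat-shattering bound.

We give a proof that needs none of these steps. It runs the perceptron at each level of complexity, keeps the shortest run, and counts the possible outputs. The argument is self-contained. It keeps the original concept-dependent constants and running time, removes one hypothesis, and saves a logarithmic factor in the error. The learning theorem for regular languages follows.

**Keywords:** universal kernel, regular language, perceptron, sample compression, random features

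## 1. Introduction

We first recall the result to be proved and explain why it has a short proof.

### 1.1 Background

The classical way to learn a discrete concept is to find a small hypothesis that fits the data (Blumer et al., 1987). For finite automata this search is hard even to approximate (Pitt and Warmuth, 1993). Kontorovich et al. (2006) proposed to embed strings in a feature space and learn a hyperplane instead. Kontorovich (2007) then gave a kernel, based on counting the automata that accept two given strings, under which every regular language is linearly separable.

Kontorovich and Nadler (2009), henceforth KN, made this into a general learning method. Their main result, Theorem 15, gives a polynomial-time learner that needs no oracle for the kernel. Their Theorem 19 specializes it to regular languages.

The only proof of this result known to us is the original one. It has four ingredients:

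- a Monte Carlo approximation of the kernel (their Theorem 12);
- a perturbation bound using the representer theorem and the KKT conditions (Theorem 13);
- an estimate of the margin lost by discarding features (Theorem 14);
- the margin bound of Shawe-Taylor et al. (1998), quoted without proof.

### 1.2 Learning Via the Shortest Perceptron Run

KN assume that the sample size $m$ is at least $D(c)/2$, where $D(c)$ is the number of concepts in the first level that linearly separates the target $c$. That level therefore has at most $2m$ members, and the learner can list them all. This makes the first three ingredients unnecessary.

To remove the fourth, we use the perceptron (Rosenblatt, 1958). A large margin forces it to stop after few updates (Novikoff, 1962), and a consistent classifier determined by few examples generalizes (Littlestone and Warmuth, 1986). The number of updates also tells the learner which level to choose, so no margin is ever computed. Both facts are proved below in a few lines.

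The idea of combining these two facts is not ours. The closest earlier work is Graepel et al. (2000). See also Graepel et al. (2005), and Hanneke and Kontorovich (2021), who obtain optimal bounds by a more refined argument. These papers treat a given feature space. Our contribution is to show that this elementary argument, applied to the levels small enough to list, gives the whole of KN's theorem, including its computational claim.

### 1.3 Outline of Paper

Section 2 fixes the model and the constants, and Section 3 states the theorem. The proof is in Section 4, and Section 5 applies it to regular languages. Section 6 is a supplement showing that random features can replace the hypothesis $m\ge D(c)/2$. Section 7 concludes.

## 2. Preliminaries

Let $\mathcal C$ be a countable concept class over a countable instance space $\mathcal X$. Instances have sizes $|x|$ and concepts have sizes $\|c\|\in\{1,2,\dots\}$. Each *level*
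$$\mathcal C_n=\{h\in\mathcal C:\|h\|\le n\}$$
is finite. As in KN, different representations of the same set may count as different concepts. Write $\chi_c(x)=2\cdot\mathbb 1_{\{x\in c\}}-1$.

The learner receives independent draws $x_1,\dots,x_m$ from an arbitrary distribution $P$, with labels $y_i=\chi_c(x_i)$ for an unknown $c\in\mathcal C$. Put
$$\operatorname{err}(f)=P\{f(x)\ne\chi_c(x)\},\qquad \ell=\max\{1,|x_1|,\dots,|x_m|\}.$$
We take $m\ge2$, since the theorem is vacuous for $m=1$. Logarithms are natural and $\operatorname{sgn}0=-1$. The learner fixes a nondecreasing, unbounded function $\theta:\mathbb N\to\mathbb N$ of polynomial growth, such as $\lceil\sqrt m\rceil$.

The computational model is that of KN (Assumptions 10 and 11), with unit-cost arithmetic.

**Assumption 1** *There is a nondecreasing, polynomially bounded function $T_{\rm SAM}$ such that:*

*(i) one uniform member of $\mathcal C_n$ can be drawn in time $T_{\rm SAM}(n)$, and $k$ distinct members in expected time $O(kT_{\rm SAM}(n))$;*

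*(ii) $|\mathcal C_n|$ can be computed in time $O(1)$;*

*(iii) whether $x\in h$ can be decided in time $O(|x|)$.*

The embedding at level $n$, its radius, and the margin of $c$ are
$$\phi_n(x)=(\mathbb 1_{\{x\in h\}})_{h\in\mathcal C_n},\qquad \rho_n=\max_x\|\phi_n(x)\|_2,\qquad \gamma_n(c)=\max_{\|w\|_2\le1}\min_x\chi_c(x)\langle w,\phi_n(x)\rangle .$$
The universal kernel is $K_n(x,x')=\langle\phi_n(x),\phi_n(x')\rangle$. We also write $\psi_n(x)=(1,\phi_n(x))$. Let $n_0$ be the least $n\le\|c\|$ with $\gamma_n(c)>0$, and set
$$D(c)=|\mathcal C_{n_0}|,\qquad R(c)=\big\lfloor 577\rho_{n_0}^2/\gamma_{n_0}(c)^2\big\rfloor. \tag{1}$$

This is KN's $D(c)$, and the $R(c)$ of their Theorem 3. Their Theorem 15 uses the normalized kernel $K_n/|\mathcal C_n|$, which amounts to replacing $\rho_{n_0}^2$ in (1) by its upper bound $|\mathcal C_{n_0}|$. Our results therefore also hold with that choice of $R(c)$.

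KN's proof presupposes that some $n\le\|c\|$ has positive margin. This is true when $\mathcal X\in\mathcal C_1$, as for automata. It can fail otherwise, for example if some instance lies in no concept. When it fails, we put $n_0=\|c\|$ and compute the radius and margin in (1) from $\psi_{n_0}$. That margin is positive because $\chi_c=2\cdot\mathbb 1_c-1$.

In both cases there are a unit vector $w$ and numbers $\rho,\gamma>0$ such that, for all $x\in\mathcal X$,
$$\|\psi_{n_0}(x)\|_2\le\rho,\qquad \chi_c(x)\langle w,\psi_{n_0}(x)\rangle\ge\gamma,\qquad \rho^2/\gamma^2\le R(c)/288. \tag{2}$$
Indeed, the ratio $a=\rho_{n_0}^2/\gamma_{n_0}(c)^2$ is at least 1, so $R(c)\ge576a$. Adding the constant coordinate does not reduce the margin and at most doubles the squared radius.

## 3. The Universal Learning Theorem

**Theorem 2** *Under Assumption 1 there is a randomized algorithm which, given the labeled sample and $\delta\in(0,1)$, outputs a classifier $\hat f$ in worst-case time*
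$$O\Big(m\,\theta(m)\log(m/\delta)\,\big(\ell m^2+T_{\rm SAM}(\theta(m))\big)\Big). \tag{3}$$
*If $\theta(m)\ge\|c\|$ and $m\ge D(c)/2$, then with probability at least $1-\delta$,*
$$\operatorname{err}(\hat f)\le\frac2m\left(\frac{R(c)}{288}\log(m+1)+\log\frac{4m}{\delta}\right). \tag{4}$$

This implies Theorem 15 of KN. That theorem has the same running time and the same two hypotheses, assumes in addition that $m\ge R(c)^2/(8.4\times10^4)$, and concludes the weaker bound
$$\operatorname{err}(\hat f)\le\frac2m\Big(4R(c)\log(8em)\log(32m)+\log(16m/\delta)\Big).$$

**Remark 3** It matters that the constants are those in (1). If $D(c)$ could be enlarged to $|\mathcal C_{\|c\|}|$, the target itself would be listed, and the usual Occam argument would suffice (Blumer et al., 1987). That would lose the benefit of expressing a large concept through small ones.

For example, let $c$ consist of the strings whose length is divisible by $q=\operatorname{lcm}(1,\dots,p)$. It is the intersection of $p$ languages with at most $p$ states each, so $n_0\le p$ and $D(c)\le2^{O(p\log p)}$. Its minimal automaton has $q$ states, and $|\mathcal C_q|\ge2^q$ is doubly exponential in $p$.

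## 4. Margin Bounds by Counting

Given an embedding $\psi$, put $z_i=y_i\psi(x_i)$. The *perceptron* starts at $v=0$. As long as some $i$ has $\langle v,z_i\rangle\le0$, it takes the first such $i$ and makes the *update* $v\leftarrow v+z_i$. If it halts, the classifier $x\mapsto\operatorname{sgn}\langle v,\psi(x)\rangle$ is correct on the whole sample.

**Lemma 4 (Novikoff, 1962)** *If $\|z_i\|_2\le\rho$ for all $i$, then $\|v\|_2^2\le k\rho^2$ after $k$ updates. If also $\langle w,z_i\rangle\ge\gamma>0$ for a unit vector $w$ and all $i$, there are at most $\rho^2/\gamma^2$ updates.*

**Proof** An update increases $\|v\|_2^2$ by $2\langle v,z_i\rangle+\|z_i\|_2^2\le\rho^2$. Under the second hypothesis, $k\gamma\le\langle w,v\rangle\le\|v\|_2\le\rho\sqrt k$. ■

**Lemma 5 (after Littlestone and Warmuth, 1986)** *Fix a number $M\ge0$ and at most $J$ embeddings, independently of the sample. With probability at least $1-\delta$, every perceptron run on these embeddings that halts within $M$ updates has error at most*
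$$\varepsilon=\frac2m\Big(M\log(m+1)+\log\frac J\delta\Big).$$

**Proof** We may assume $M\le m/2$, since otherwise $\varepsilon>1$. Fix one embedding $\psi$ and one sequence of indices $i_1,\dots,i_k$ with $k\le M$. Consider
$$f(x)=\operatorname{sgn}\sum_{t=1}^k y_{i_t}\langle\psi(x_{i_t}),\psi(x)\rangle .$$
Conditioning on $x_{i_1},\dots,x_{i_k}$ determines $f$ and leaves at least $m/2$ independent draws from $P$. So the probability that $f$ fits the sample and has error above $\varepsilon$ is at most $e^{-\varepsilon m/2}$.

There are at most $J(m+1)^M$ choices of embedding and sequence, and $J(m+1)^Me^{-\varepsilon m/2}=\delta$. Every run in the statement outputs one of these classifiers and fits the sample. ■

The algorithm, which we call `ShortestRun`, is as follows.

1. List in full each nonempty level $\mathcal C_n$ with $n\le\theta(m)$ and $|\mathcal C_n|\le2m$, skipping any level of the same cardinality as the preceding one.
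2. For each listed level, run the perceptron on $\psi_n$ for at most $m$ updates.
3. Among the runs that halt, output the classifier of one with the fewest updates. If none halts, output a constant.

**Proof [of Theorem 2]** The levels are nested, so step 1 selects at most $2m$ of them. By the two hypotheses, one of them equals $\mathcal C_{n_0}$.

Put $M=R(c)/288$. We may assume $M\le m$, since otherwise (4) is trivial. By (2) and Lemma 4, the run on $\psi_{n_0}$ halts within $M$ updates. Hence so does the chosen run. Lemma 5, with $J=2m$ and $\delta/2$ in place of $\delta$, gives (4) with probability at least $1-\delta/2$.

We turn to the running time. A level is listed by asking for $|\mathcal C_n|$ distinct members, whose order does not affect inner products. This takes expected time $O(mT_{\rm SAM}(n))$. To obtain a worst-case bound, abort each attempt at twice this time bound, and omit the level after $\lceil\log_2(2/\delta)\rceil$ failed attempts. By Markov's inequality, $\mathcal C_{n_0}$ is omitted with probability at most $\delta/2$. Omitting other levels does not affect the argument, so the total failure probability is at most $\delta$.

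At each level, embedding the sample costs $O(\ell m^2)$, and each of the at most $m$ updates costs $O(m^2)$. The total is
$$O\Big(\theta(m)\big(mT_{\rm SAM}(\theta(m))\log(2/\delta)+\ell m^2+m^3\big)\Big),$$
which is within (3). ■

**Remark 6** The perceptron needs only the inner products $1+K_n(x,x')$. Given an oracle for $K_n$, we can run it on every level $n\le\theta(m)$ and list nothing. Lemmas 4 and 5 then give, whenever $\theta(m)\ge\|c\|$ and with probability at least $1-\delta$,
$$\operatorname{err}(\hat f)\le\frac2m\left(\frac{R(c)}{288}\log(m+1)+\log\frac{\theta(m)}\delta\right).$$
Since $\log\theta(m)=O(\log m)$, this also yields the oracle version of the theorem (KN, Theorem 3).

## 5. Application to Regular Languages

Fix a finite alphabet $\Sigma$. Let $\mathcal X=\Sigma^*$, and let $\mathcal C_n$ consist of the deterministic automata with state set $\{1,\dots,k\}$, $k\le n$, and initial state 1. Then
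$$|\mathcal C_n|=\sum_{k=1}^n2^kk^{|\Sigma|k}\ge2^n.$$
We identify a regular language $L$ with a smallest automaton recognizing it, which has $\operatorname{size}(L)$ states. The next statement implies Theorem 19 of KN, including its running time $O(\ell m^{5/2}\log(m/\delta))$.

**Corollary 7** *There is a deterministic algorithm with running time $O((\ell m^2+m^{5/2})\log m)$ whose output satisfies (4) with probability at least $1-\delta$, for every regular target $L$ and every*
$$m>\max\{\operatorname{size}(L)^2,\ D(L)/2,\ R(L)^2/(8.3\times10^4)\}.$$

**Proof** Use `ShortestRun` with $\theta(m)=\lceil\sqrt m\rceil$. At most $\log_2(2m)$ levels qualify in step 1. Each can be listed deterministically in time $O(m\log m)$ by enumerating transition tables and accepting sets.

The last condition on $m$ gives $R(L)/288<2\sqrt m$. The proof of (4) is therefore unchanged if each run is stopped after $\lceil2\sqrt m\rceil$ updates. Each level then costs $O(\ell m^2+m^{5/2})$. ■

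## 6. Sampling the Features

The preceding results do not depend on this section. Here we show that the same two lemmas apply to levels too large to list. Let $\bar\gamma_n=\gamma_n(c)/\sqrt{|\mathcal C_n|}$ be the margin under the normalized kernel.

Put $T=\lceil9m\log(2m/\delta)\rceil$. For each nonempty level $n\le\theta(m)$, draw $h_1,\dots,h_T$ independently and uniformly from $\mathcal C_n$, and let $\tilde\phi_n(x)=(\mathbb 1_{\{x\in h_t\}})_{t\le T}$. Apply steps 2 and 3 of `ShortestRun` to these embeddings.

**Theorem 8** *This algorithm runs in worst-case time (3). For any $n\le\theta(m)$ with $\gamma_n(c)>0$, with probability at least $1-\delta$,*
$$\operatorname{err}(\hat f)\le\frac2m\left(\frac4{\bar\gamma_n^2}\log(m+1)+\log\frac{2\theta(m)}\delta\right).$$

The proof samples the coordinates of a bounded separator, as in Rahimi and Recht (2008). The separator comes from the dual of the margin problem, a device also used by Ji and Telgarsky (2020).

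**Proof** Each level costs $O(T\,(T_{\rm SAM}(\theta(m))+\ell m+m^2))$, which gives (3). We may assume $4/\bar\gamma_n^2\le m/2$, since otherwise the error bound is trivial. By Lemma 5, applied conditionally on the drawn concepts with $J=\theta(m)$ and $\delta/2$, it suffices to prove the following: for each fixed sample, run $n$ halts within $4/\bar\gamma_n^2$ updates with probability at least $1-\delta/2$.

Let $u$ be the shortest vector in the convex hull of the finitely many vectors $\chi_c(x)\phi_n(x)$. Then $|u_h|\le1$ for every $h$. Pairing $u$ with an optimal separator shows that $\|u\|_2\ge\gamma_n(c)$. By minimality, $\langle u,p\rangle\ge\|u\|_2^2$ for every $p$ in the hull.

For $h$ uniform in $\mathcal C_n$, put
$$s=\mathbf Eu_h^2\ge\bar\gamma_n^2\ge 8/m,\qquad Z_i(h)=y_iu_h\mathbb 1_{\{x_i\in h\}}-u_h^2/2.$$
Then $\mathbf EZ_i\ge s/2$ and $|Z_i(h)|\le\frac32|u_h|$. Using $e^{-a}\le1-a+a^2$ for $|a|\le1$, we obtain
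$$\mathbf Ee^{-Z_i/9}\le1-\frac s{18}+\frac s{36}\le e^{-s/36}.$$
Markov's inequality now gives
$$\mathbf P\Big\{\sum_{t=1}^TZ_i(h_t)\le Ts/8\Big\}\le e^{Ts/72-Ts/36}\le\frac\delta{2m}.$$

Write $\tilde u=(u_{h_t})_{t\le T}$ and $z_i=y_i\tilde\phi_n(x_i)$. With probability at least $1-\delta/2$, we thus have $\langle\tilde u,z_i\rangle-\frac12\|\tilde u\|_2^2\ge Ts/8$ for all $i$. After $k\ge1$ updates, $v/k$ is an average of the $z_i$, so
$$\frac{Ts}8\le\langle\tilde u,v/k\rangle-\tfrac12\|\tilde u\|_2^2\le\tfrac12\|v/k\|_2^2\le\frac T{2k}.$$
The last step is Lemma 4 with $\rho^2=T$. Hence $k\le4/s\le4/\bar\gamma_n^2$. ■

## 7. Discussion

The universal learning theorem follows from the perceptron inequality and one union bound. Kernel approximation, perturbation analysis, fat-shattering theory and quadratic programming are not needed.

The theorem asserts that a learner exists, and ours differs from KN's. We make no claim about their maximum-margin classifier. Also, as in KN, the constants $D(c)$ and $R(c)$ may be very large, so there is no conflict with the cryptographic hardness of learning automata (Kearns and Valiant, 1994).

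We end with two questions.

1. Theorem 8 depends on $|\mathcal C_n|$ only through the normalized margin. Which natural families of regular languages have $1/\bar\gamma_n$ polynomial in their size, at some polynomially bounded level $n$?
2. For automata, can the random features of Theorem 8 be replaced by an explicit family of polynomial size?

## References

A. Blumer, A. Ehrenfeucht, D. Haussler, and M. K. Warmuth. Occam's razor. *Information Processing Letters*, 24(6):377–380, 1987.

T. Graepel, R. Herbrich, and R. C. Williamson. From margin to sparsity. In *Advances in Neural Information Processing Systems 13*, pages 210–216, 2000.

T. Graepel, R. Herbrich, and J. Shawe-Taylor. PAC-Bayesian compression bounds on the prediction error of learning algorithms for classification. *Machine Learning*, 59:55–76, 2005.

S. Hanneke and A. Kontorovich. Stable sample compression schemes: New applications and an optimal SVM margin bound. In *Algorithmic Learning Theory*, 2021. arXiv:2011.04586.

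Z. Ji and M. Telgarsky. Polylogarithmic width suffices for gradient descent to achieve arbitrarily small test error with shallow ReLU networks. In *International Conference on Learning Representations*, 2020.

M. J. Kearns and L. G. Valiant. Cryptographic limitations on learning Boolean formulae and finite automata. *Journal of the ACM*, 41(1):67–95, 1994.

L. Kontorovich. A universal kernel for learning regular languages. In *Mining and Learning with Graphs*, 2007. arXiv:0712.0840.

L. Kontorovich and B. Nadler. Universal kernel-based learning with applications to regular languages. *Journal of Machine Learning Research*, 10:1095–1129, 2009.

L. Kontorovich, C. Cortes, and M. Mohri. Learning linearly separable languages. In *Algorithmic Learning Theory*, pages 288–303, 2006.

N. Littlestone and M. K. Warmuth. Relating data compression and learnability. Manuscript, University of California, Santa Cruz, 1986.

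A. B. J. Novikoff. On convergence proofs on perceptrons. In *Symposium on the Mathematical Theory of Automata*, volume 12, pages 615–622, 1962.

L. Pitt and M. K. Warmuth. The minimum consistent DFA problem cannot be approximated within any polynomial. *Journal of the ACM*, 40(1):95–142, 1993.

A. Rahimi and B. Recht. Weighted sums of random kitchen sinks: Replacing minimization with randomization in learning. In *Advances in Neural Information Processing Systems 21*, 2008.

F. Rosenblatt. The perceptron: A probabilistic model for information storage and organization in the brain. *Psychological Review*, 65(6):386–408, 1958.

J. Shawe-Taylor, P. L. Bartlett, R. C. Williamson, and M. Anthony. Structural risk minimization over data-dependent hierarchies. *IEEE Transactions on Information Theory*, 44(5):1926–1940, 1998.
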